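\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
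\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof that the block subsampled randomized Hadamard transform is an oblivious subspace embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Balabanov, Beaup\`ere, Grigori and Lederer that the block subsampled randomized Hadamard transform (block SRHT) is an oblivious subspace embedding. We observe that a block SRHT can be generated by drawing each row from its own randomly signed Hadamard matrix of full width. Once the signs are fixed, the rows are independent and exactly isotropic, so the two-step analysis of the standard SRHT applies directly. The proof covers every block size and every number of blocks, and it lowers each constant in the original bound. Apart from the Golden--Thompson inequality, it uses only elementary probability.
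\end{abstract}

\section{Introduction} \label{intro}

Many algorithms of numerical linear algebra begin by compressing their input with a random matrix~\cite{MT20,Woo14}. Their accuracy usually rests on one property of that matrix: it should be an oblivious subspace embedding (OSE).

\begin{definition}
Given $\varepsilon,\delta\in(0,1)$, we call a random $l\times n$ matrix $\bOmega$ an $(\varepsilon,\delta,d)$ OSE when every $d$-dimensional subspace $V\subseteq\mathbb{R}^n$ satisfies
\begin{equation} \label{eq:ose}
\Prob\Big(\,\big|\|\bOmega\bx\|_2^2-\|\bx\|_2^2\big|\le\varepsilon\|\bx\|_2^2\ \text{ for all }\bx\in V\Big)\ge 1-\delta .
\end{equation}
\end{definition}

A standard example is the subsampled randomized Hadamard transform (SRHT), which grew out of~\cite{AC06}. Tropp~\cite{Tro11} analyzed it in two steps, a bound on row norms followed by a matrix Chernoff inequality. A related analysis appears in~\cite{HKZ12b}, and a bound free of $n$, with unspecified constants, in~\cite{CNW15}.

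For distributed computation, Balabanov, Beaup\`ere, Grigori and Lederer introduced the block SRHT~\cite{BBGL22} (see also~\cite{BBGL23}). Their main theorem states that it is an OSE with $l=\mathcal{O}(\varepsilon^{-2}(d+\log\frac{n}{\delta})\log\frac{d}{\delta})$ rows, with explicit constants and no restriction on the block size. We know of no proof of this theorem other than theirs. Two recent papers treat neighboring constructions. In~\cite{MG26}, block Hadamard transforms are followed by sparse hashing in place of sampling, which gives the optimal order of $l$ when the blocks are large enough. In~\cite{BM26}, Khatri--Rao products of sub-Gaussian matrices are analyzed by truncating the summands, estimating the resulting bias, and applying a matrix Chernoff inequality.

After a comparison of the two proofs below, Section~\ref{blockSRHT} recalls the construction and states the theorem. Section~\ref{mainproof} contains the entire proof, and Section~\ref{conclusion} closes with brief remarks.

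\subsection*{Contributions}

The obstacle identified in~\cite{BBGL22} is that a block SRHT does not come as a sample of rows from a matrix with orthogonal columns. That paper builds an approximate substitute. It stacks $\lceil 5\cdot 10^4 n^2/(r\delta)\rceil$ randomly signed copies of the transform, where $r$ is the block size, and conditions on no row of the stack being sampled twice. It then invokes the OSE property of Rademacher matrices to show that the rescaled stack is nearly an isometry on $V$. Tropp's two steps are applied to the stack, using concentration for convex Lipschitz functions and a matrix Chernoff inequality for sampling without replacement. Finally the two distortions are combined.

Our contribution is Lemma~\ref{lem:rows}, an exact identity in distribution that replaces this construction. The stack, the collision event, the auxiliary embedding theorem and the second distortion all disappear, and no truncation or bias estimate takes their place. Only Tropp's two steps remain, now for independent samples.

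The inequalities used in those steps are known. Proposition~\ref{prop:norm} follows from the tail bound of Hsu, Kakade and Zhang~\cite{HKZ12a}, and we use their Gaussian linearization argument. Proposition~\ref{prop:chernoff} is the matrix Chernoff inequality of Ahlswede and Winter~\cite{AW02}, in the form given by~\cite[Theorem~1.1]{Tro12}. We include their short proofs so that the whole argument can be checked here. The plan of sampling from a taller matrix comes from~\cite{BBGL22}. Splitting the discrete cube into signed Hadamard bases, which underlies Lemma~\ref{lem:rows}, is a classical device (see for instance~\cite{KV15}), though we have not seen it applied to this problem.

\section{Block subsampled randomized Hadamard transform} \label{blockSRHT}

A Rademacher vector is a vector of independent, uniformly distributed signs $\pm1$. When $m$ is a power of two, $\bH_m$ denotes the unnormalized Walsh--Hadamard matrix of order $m$. Its entries are $\pm1$, and $\bH_m^\T\bH_m=m\bI$.

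Let $n=pr$, where the block size $r$ is a power of two and the number of blocks $p$ is any positive integer. With $\bH=\bH_r/\sqrt{r}$, the block SRHT of~\cite{BBGL22} is
\begin{equation} \label{eq:blockSRHT}
\bOmega=[\,\bOmega^{(1)}\ \ \bOmega^{(2)}\ \cdots\ \bOmega^{(p)}\,],\qquad
\bOmega^{(i)}=\sqrt{\tfrac{r}{l}}\;\widetilde{\bD}^{(i)}\bR\bH\bD^{(i)} .
\end{equation}
Here $\bD^{(i)}\in\mathbb{R}^{r\times r}$ and $\widetilde{\bD}^{(i)}\in\mathbb{R}^{l\times l}$ are diagonal matrices whose diagonals are Rademacher vectors. The matrix $\bR\in\mathbb{R}^{l\times r}$ is shared by all blocks and samples with replacement: its $k$-th row selects coordinate $j_k$, where $j_1,\dots,j_l$ are independent and uniform on $\{1,\dots,r\}$. These $2p+1$ random matrices are mutually independent.

Theorem~2.1 of~\cite{BBGL22} asserts that $\bOmega$ is an $(\varepsilon,\delta,d)$ OSE whenever
\begin{equation} \label{eq:old}
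n\ge l\ge 3.7\,\varepsilon^{-2}\Big(\sqrt{d}+4\sqrt{\log\tfrac{n}{\delta}+6.3}\,\Big)^2\log\tfrac{5d}{\delta}.
\end{equation}
We prove it with the constants $3.7$, $4$, $6.3$, $5$ lowered to $3$, $2$, $1$, $3$.

\begin{theorem}[Main Theorem] \label{thm:main}
For all $\varepsilon,\delta\in(0,1)$, the matrix $\bOmega$ in~\eqref{eq:blockSRHT} is an $(\varepsilon,\delta,d)$ OSE provided that
\begin{equation} \label{eq:new}
n\ge l\ge 3\,\varepsilon^{-2}\Big(\sqrt{d}+2\sqrt{\log\tfrac{n}{\delta}+1}\,\Big)^2\log\tfrac{3d}{\delta}.
\end{equation}
In particular, the conclusion holds under~\eqref{eq:old}.
\end{theorem}

\section{Proof of the main theorem} \label{mainproof}

Fix a subspace $V$, and let the columns of $\bV\in\mathbb{R}^{n\times d}$ be an orthonormal basis of it. The event in~\eqref{eq:ose} is then $\|(\bOmega\bV)^\T(\bOmega\bV)-\bI\|_2\le\varepsilon$. Write $s_{ki}$ for the $k$-th diagonal entry of $\widetilde{\bD}^{(i)}$, and $\bh_j$ for the $j$-th row of $\bH_r$. By~\eqref{eq:blockSRHT}, the $k$-th row of $\sqrt{l}\,\bOmega$ is
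\begin{equation} \label{eq:row}
[\,s_{k1}\bh_{j_k}\bD^{(1)}\ \ \cdots\ \ s_{kp}\bh_{j_k}\bD^{(p)}\,].
\end{equation}

We first explain the idea. We want to fix part of the randomness so that the rows become independent and stay isotropic, yet take few enough values for a union bound. Fixing only the $\bD^{(i)}$ leaves $2^pr$ values for each row, which is too many. Fixing the $s_{ki}$ as well leaves $r$ values, which is too few for isotropy when $r<d$. The remedy is to multiply $(s_{k1},\dots,s_{kp})$ entrywise by a random row of a second Hadamard matrix. This does not change the distribution of $\bOmega$, and after all signs are fixed it leaves just enough randomness.

Let $q$ be the power of two with $p\le q<2p$. Let $\bG=(g_{ai})$ consist of the first $p$ columns of $\bH_q$, so that $\bG^\T\bG=q\bI$. Put $N=qr<2n$, and define the $N\times n$ matrices
\[
\bW_k=(\bG\otimes\bH_r)\,\diag\big(s_{k1}\bD^{(1)},\dots,s_{kp}\bD^{(p)}\big),\qquad 1\le k\le l .
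\]
These matrices are not independent of one another, and we will not need them to be.

\begin{lemma} \label{lem:rows}
\leavevmode
\begin{enumerate}
\item[(a)] For each $k$, we have $\bW_k^\T\bW_k=N\bI$, and every row of $\bW_k$ is a Rademacher vector.
\item[(b)] Draw $m_1,\dots,m_l$ uniformly from $\{1,\dots,N\}$, independently of each other and of all the signs. Let $\bOmega'$ be the matrix whose $k$-th row is the $m_k$-th row of $\bW_k/\sqrt{l}$. Then $\bOmega'$ has the same distribution as $\bOmega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $(\bG\otimes\bH_r)^\T(\bG\otimes\bH_r)=q\bI\otimes r\bI=N\bI$, and the diagonal factor of $\bW_k$ is orthogonal. Given the $s_{ki}$, any row of $\bW_k$ consists of the $n$ diagonal entries of $\bD^{(1)},\dots,\bD^{(p)}$ multiplied by fixed signs. It is therefore a Rademacher vector.

(b) Write $m_k=(a_k-1)r+j_k$, so that $a_k\in\{1,\dots,q\}$ and $j_k\in\{1,\dots,r\}$ are independent and uniform. The $m_k$-th row of $\bW_k$ is~\eqref{eq:row} with each $s_{ki}$ replaced by $g_{a_ki}s_{ki}$. Given all the $a_k$, $j_k$ and $\bD^{(i)}$, these $lp$ products are independent uniform signs, exactly as the $s_{ki}$ are.
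\end{proof}

Proposition~\ref{prop:norm} will control the row norms of the matrices $\bW_k\bV$.

\begin{proposition}[Row norms, cf.~\cite{HKZ12a}] \label{prop:norm}
If $\bxi\in\mathbb{R}^n$ is a Rademacher vector and $t>0$, then
\[
\Prob\big(\|\bV^\T\bxi\|_2>\sqrt{d}+t\big)\le e^{-t^2/2}.
\]
\end{proposition}

\begin{proof}
Put $w=1+t/\sqrt{d}$ and $\lambda=1-w^{-2}\in(0,1)$. Let $\bz\in\mathbb{R}^d$ be a standard Gaussian vector independent of $\bxi$. Since $\cosh x\le e^{x^2/2}$ and $\|\bV\bz\|_2=\|\bz\|_2$,
\[
\E\, e^{\lambda\|\bV^\T\bxi\|_2^2/2}
=\E\, e^{\sqrt{\lambda}\,\bxi^\T\bV\bz}
\le\E\, e^{\lambda\|\bz\|_2^2/2}
=(1-\lambda)^{-d/2}=w^d .
\]
By Markov's inequality and $w\le e^{w-1}$,
\[
\Prob\big(\|\bV^\T\bxi\|_2^2>dw^2\big)\le w^d e^{-d(w^2-1)/2}\le e^{-d(w-1)^2/2}=e^{-t^2/2}.\qedhere
\]
\end{proof}

Proposition~\ref{prop:chernoff} will control the sampling. Its proof uses the Golden--Thompson inequality~\cite[Section~IX.3]{Bha97}, which states that $\tr e^{\bA+\bB}\le\tr(e^{\bA}e^{\bB})$ for real symmetric matrices $\bA$ and $\bB$.

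\begin{proposition}[Matrix Chernoff bound~\cite{AW02,Tro12}] \label{prop:chernoff}
Let $\bx_1,\dots,\bx_l\in\mathbb{R}^d$ be independent random vectors with $\E\,\bx_k\bx_k^\T=\bI$ and $\|\bx_k\|_2^2\le M$ for every $k$. Then, for $0<\varepsilon<1$,
\[
\Prob\Big(\Big\|\frac1l\sum_{k=1}^l\bx_k\bx_k^\T-\bI\Big\|_2>\varepsilon\Big)\le 2d\,e^{-\varepsilon^2l/(3M)}.
\]
\end{proposition}

\begin{proof}
Put $\bX_k=\bx_k\bx_k^\T/M$ and $\bS_k=\bX_1+\dots+\bX_k$, with $\bS_0=\mathbf{0}$. Let $\eta=\pm\varepsilon$ and $\theta=\log(1+\eta)$. The eigenvalues of $\bX_k$ lie in $[0,1]$, where $e^{\theta x}\le1+\eta x$ by convexity. Hence $\E\, e^{\theta\bX_k}\preceq(1+\eta/M)\bI\preceq e^{\eta/M}\bI$ in the semidefinite order. The Golden--Thompson inequality and independence give
\[
\E\tr e^{\theta\bS_k}\le\tr\big(\E\, e^{\theta\bS_{k-1}}\;\E\, e^{\theta\bX_k}\big)\le e^{\eta/M}\,\E\tr e^{\theta\bS_{k-1}},
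\]
and so $\E\tr e^{\theta\bS_l}\le d\,e^{\eta l/M}$. If $\bS_l$ has an eigenvalue above $(1+\varepsilon)l/M$ (take $\eta=\varepsilon$) or below $(1-\varepsilon)l/M$ (take $\eta=-\varepsilon$), then $\tr e^{\theta\bS_l}\ge e^{\theta(1+\eta)l/M}$. By Markov's inequality, each of these two events has probability at most $d\,e^{-f(\eta)l/M}$, where $f(\eta)=(1+\eta)\log(1+\eta)-\eta$. Since $f^{(4)}>0$ on $(-1,1)$, Taylor's theorem gives $f(\eta)\ge\eta^2/2-\eta^3/6\ge\varepsilon^2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rows}(b) we may replace $\bOmega$ with $\bOmega'$. Put $t=2\sqrt{\log(n/\delta)+1}$ and $M=(\sqrt{d}+t)^2$, so that~\eqref{eq:new} reads $n\ge l\ge3\varepsilon^{-2}M\log(3d/\delta)$.

The matrices $\bW_1\bV,\dots,\bW_l\bV$ have $lN<2n^2$ rows in total. By Lemma~\ref{lem:rows}(a), Proposition~\ref{prop:norm} and a union bound, all these rows have squared norm at most $M$, except with probability at most
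\[
2n^2e^{-t^2/2}=2e^{-2}\delta^2<\delta/3 .
\]

Condition on any $\bW_1,\dots,\bW_l$ for which this bound on the rows holds. Only $m_1,\dots,m_l$ remain random. Let $\bx_k^\T$ be the $m_k$-th row of $\bW_k\bV$. The vectors $\bx_k$ are independent and satisfy $\|\bx_k\|_2^2\le M$, and
\[
\E\,\bx_k\bx_k^\T=\frac1N\bV^\T\bW_k^\T\bW_k\bV=\bI,\qquad
(\bOmega'\bV)^\T(\bOmega'\bV)=\frac1l\sum_{k=1}^l\bx_k\bx_k^\T .
\]
By Proposition~\ref{prop:chernoff}, the conditional probability that $\|(\bOmega'\bV)^\T(\bOmega'\bV)-\bI\|_2>\varepsilon$ is at most $2d\,e^{-\varepsilon^2l/(3M)}\le2\delta/3$. The total probability of failure is therefore at most $\delta$.
\end{proof}

\section{Conclusion} \label{conclusion}

A standard SRHT with replacement draws all of its rows from one randomly signed Hadamard matrix. In distribution, a block SRHT draws them from $l$ such matrices, one row from each. The two-step analysis is affected by this difference only in the union bound, which runs over fewer than $2ln$ rows instead of $n$. This explains why the guarantee of~\cite{BBGL22} does not depend on the number of blocks. The proof uses nothing about $\bH_r$ beyond its $\pm1$ entries and orthogonal columns, so it applies equally to any other Hadamard matrix.

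\end{document}
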